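# Higher-Order Accuracy of Stochastic GMM Sampling With Discontinuous Moments

Claude

*Autonomous unpublished manuscript*

Sampling from the generalized method of moments (GMM) pseudo-likelihood and minimizing the GMM objective function are equivalent to first order. We study the next order when the moment functions jump as the parameter varies. The data are independent and identically distributed. The moments are bounded, fixed in number, correctly specified and strongly identifying, and they may outnumber the parameters. Their mean and covariance admit local expansions, and at least one jump affects the coefficient of interest. Instrumental variable quantile regression and simulated moments for binary choice are examples. We derive a coverage expansion for the equal-tailed intervals of the Bayesian GMM and of the stochastic GMM sampler with block updates, with an explicit term of order $n^{-1/2}$. We then remove this term by a final draw in which the implied probabilities of the observations, as well as the weighting matrix, are held at the previous draw. The resulting two-sided confidence set for one coefficient has coverage error $O(n^{-1+\delta})$ for every $\delta>0$ and is first-order efficient. It uses no bandwidth and no derivative. By contrast, in an overidentified example the interval centered at the GMM minimizer undercovers by at least a multiple of $n^{-1/3}$, even when the asymptotic variance is known.

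**Key Words:** Coverage error; Edgeworth expansion; Implied probability; Nonsmooth estimating function; Quasi-posterior; Simulated moments.

## 1. INTRODUCTION

Many applications of the generalized method of moments (GMM; Hansen 1982) involve moment functions that are discontinuous in the parameter. Examples include simulated choice frequencies (McFadden 1989; Pakes and Pollard 1989) and quantile models with endogenous regressors (Chernozhukov and Hansen 2005). The objective function is then hard to minimize, and the usual standard errors require the derivative of a step function. These difficulties motivated the sampling methods of Chernozhukov and Hong (2003), Tian, Liu, and Wei (2007), and Yin (2009). Yin, Ma, Liang, and Yuan (2011) simplified the sampling by evaluating the weighting matrix at the previous draw, and called the result the stochastic GMM sampler. The theory in these articles is of first order, where sampling reproduces the classical inference. It does not say which of the two is more accurate.

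For smooth moments, two-sided normal approximations typically have error of order $n^{-1}$, and the bootstrap improves on this (Hall and Horowitz 1996; Andrews 2002). For discontinuous moments, the published refinements that we know of concern quantile models. For a single quantile, the bootstrap has error of order $n^{-1/2}$ (Falk and Kaufmann 1991), Studentization with a suitable bandwidth gives $n^{-2/3}$ (Hall and Sheather 1988), and interpolated order statistics give $n^{-1}$ or less (Goldman and Kaplan 2017). For a quantile regression coefficient, Portnoy (2012) obtained $n^{-2/3}\log n$, and noted that higher-order differences give nearly $n^{-4/5}$. Kernel smoothing of the indicator gives further refinements, at the price of a bandwidth and additional derivatives of the density (Horowitz 1998; Whang 2006; Kaplan and Sun 2017). Franguridi, Gafarov, and Wüthrich (2021) derived stochastic expansions and bias formulas for just-identified quantile models. We are not aware of a coverage expansion for GMM sampling with discontinuous moments, or of a higher-order accurate interval for a general class of such moments with nuisance parameters and overidentification.

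This article provides both, for a fixed number of bounded and strongly identifying moments that satisfy the conditions in Section 2. On the scale of the standard error, the jumps add a rough noise of size $n^{-1/4}$ to the sample moments. The noise affects coverage at order $n^{-1/2}$ in two ways: through its variance, and through its correlation with the moments at the true value. We show that sampling cancels the first effect automatically. The second is cancelled by carrying the idea of Yin et al. (2011) one step further, so that the previous draw also determines the weights of the observations. This leaves a two-sided error of $O(n^{-1+\delta})$. We also give a model in which minimization, sampling, and reweighted sampling have errors of order at least $n^{-1/3}$, exactly $n^{-1/2}$, and at most $n^{-1+\delta}$, respectively.

Several ingredients have earlier sources. The automatic cancellation is a version of the exact coverage of flat-prior intervals in location families (Pitman 1939), which we prove by a change of variables familiar from Palm theory (Thorisson 2000). The observation weights are the implied probabilities of Back and Brown (1993). Their effect is the orthogonalization used for weak identification by Kleibergen (2005) and Andrews and Mikusheva (2016). Averaging a tail probability over sampled nuisance parameters follows Meng (1994). Our bounds on characteristic functions adapt a conditioning method used for $U$-statistics (Bickel, Götze, and van Zwet 1986). The example for minimization is an instance of cube-root asymptotics (Kim and Pollard 1990), which Hong and Li (2024) found at first order in misspecified GMM.

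Section 2 describes the existing samplers and states the conditions. Section 3 introduces the reweighted sampler and gives the main theorems. Section 4 verifies the conditions for a class of models and compares sampling with minimization. Section 5 discusses the limits of the results, and the Appendix contains the proofs.

## 2. FREQUENTIST, BAYESIAN, AND STOCHASTIC GMM

Let $X,X_1,\dots,X_n$ be independent and identically distributed. Let $u_i(\beta)=u(X_i,\beta)\in\mathbb R^q$ for $\beta\in\Theta\subset\mathbb R^d$, where $q\ge d$. The true value is $\beta_0$, and the target of inference is its first coordinate $\beta_{01}$. Other linear combinations are handled by a linear change of parameters. Define

$$
U_n(\beta)=\frac1n\sum_{i=1}^n u_i(\beta),\qquad
\Sigma_n(\beta,\gamma)=\frac1{n^2}\sum_{i=1}^n u_i(\beta)u_i^T(\gamma)-\frac1nU_n(\beta)U_n^T(\gamma),
$$

and write $\Sigma_n(\beta)=\Sigma_n(\beta,\beta)$. The classical estimator $\beta^*$ minimizes $Q_n(\beta)=U_n^T(\beta)\Sigma_n^{-1}(\beta)U_n(\beta)$.

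The Bayesian GMM samples from the density on $\Theta$ proportional to $\exp\{-Q_n(\beta)/2\}$. Let $T^B(\theta)$ be the probability that it assigns to $\{\beta_1\le\theta\}$. The stochastic GMM sampler draws $\beta^{(k)}$ from the density on $\Theta$ proportional to

$$
\exp\left\{-\tfrac12U_n^T(\beta)\Sigma_n^{-1}(\beta^{(k-1)})U_n(\beta)\right\}.\tag{2.1}
$$

We take each draw to be exact and to update the whole vector. Let $T^S(\theta)$ be the probability, given the data, that $\beta_1^{(k)}\le\theta$. Here $k\ge3$ and the starting value is arbitrary, so a stationary chain is included. For either sampler, the equal-tailed interval is $\{\theta:\alpha/2\le T(\theta)\le1-\alpha/2\}$. All procedures may be defined arbitrarily on the event that some $\Sigma_n(\beta)$ is singular.

Put $\mu(\beta)=Eu(X,\beta)$ and $\Omega(\beta,\gamma)=E\{u(X,\beta)u^T(X,\gamma)\}$. Throughout, $c$ and $C$ are positive constants that may change between occurrences, and suprema are assumed measurable.

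**(C1)** The set $\Theta$ is compact, with $\beta_0$ in its interior. The function $u$ is bounded and jointly measurable, and $\mu$ vanishes only at $\beta_0$. The eigenvalues of $\operatorname{var}\{u(X,\beta)\}$ are bounded away from zero on $\Theta$.

**(C2)** For all $\beta\in\Theta$ and $r>0$,

$$
E\sup\{|u(X,\beta')-u(X,\beta)|:\beta'\in\Theta,\ |\beta'-\beta|\le r\}\le Cr.
$$

**(C3)** As $s,t\to0$,

$$
\begin{aligned}
\mu(\beta_0+t)&=Gt+H(t)+O(|t|^3),\\
\Omega(\beta_0+t,\beta_0+s)&=\Omega_0+L(s)+\Lambda(t-s)+O(|s|^2+|t|^2).
\end{aligned}
$$

Here $G$ has rank $d$, $H$ is a vector of quadratic forms, $L$ is linear, and $\Lambda$ is continuous and positively homogeneous of degree one.

Condition (C2) is a standard continuity requirement that allows jumps (Chen, Linton, and Van Keilegom 2003). In (C3), $\Lambda$ is linear for smooth moments, and jumps give it a kink. Define

$$
\Gamma=(G^T\Omega_0^{-1}G)^{-1},\qquad \sigma^2=\Gamma_{11},\qquad \lambda=\sigma^{-1}\Omega_0^{-1}G\Gamma(1,0,\dots,0)^T.
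$$

The efficient influence function for $\beta_{01}$ is $-\sigma\lambda^Tu(X,\beta_0)$. The last condition says that some jump is visible in this direction.

**(C4)** One can write $X=(e,w)$, with $e$ real, so that the following hold uniformly on a set of values of $w$ of positive probability. Given $w$, the variable $e$ has a density that is at least $c$ on $[-c,c]$. For $|e|\le c$ and $|t|\le c$,

$$
u(X,\beta_0+t)=a_0(w)+a(w)\,1\{e\le x(w)^Tt\}+O(|e|+|t|),
$$

where $a_0$, $a$, and $x$ are bounded, $|x(w)|\ge c$, and $|\lambda^Ta(w)|\ge c$.

We do not impose Cramér's condition. The vector $u(X,\beta_0)$ may have a lattice distribution, as it does in quantile models with binary regressors and instruments.

## 3. REWEIGHTED STOCHASTIC GMM SAMPLER

The sampler (2.1) uses the previous draw only in the weighting matrix. We propose to use it also to reweight the observations. For a candidate value $\theta$ of $\beta_{01}$, the procedure is as follows.

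1. Run the sampler (2.1) on the slice $\{\beta\in\Theta:\beta_1=\theta\}$ for at least two iterations, from any starting value. Call the last draw $\gamma$. If $d=1$, then $\gamma=\theta$.

2. Compute the implied probabilities at $\gamma$ and the reweighted moments,
$$
\pi_i=\frac1n-\frac1{n^2}\{u_i(\gamma)-U_n(\gamma)\}^T\Sigma_n^{-1}(\gamma)U_n(\gamma),\qquad
\widetilde U_n(\beta)=U_n(\gamma)+\sum_{i=1}^n\pi_iu_i(\beta).
$$

3. Draw $\beta$ from the density on all of $\Theta$ proportional to
$$
\exp\left\{-\tfrac12\widetilde U_n^T(\beta)\Sigma_n^{-1}(\gamma)\widetilde U_n(\beta)\right\}.
$$

4. Let $T^R(\theta)$ be the probability, given the data, that this draw has $\beta_1\le\theta$.

Direct calculation gives

$$
\widetilde U_n(\beta)=U_n(\beta)-\{\Sigma_n(\beta,\gamma)-\Sigma_n(\gamma)\}\Sigma_n^{-1}(\gamma)U_n(\gamma).\tag{3.1}
$$

Thus the moments keep their value at $\gamma$, while their increments are replaced by residuals from a regression on that value. Let $\widehat\beta_1$ and $\widehat\sigma$ be the mean and standard deviation of the distribution $T^S$. The confidence set is

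$$
\mathcal C_n=\{\theta:\ \alpha/2\le T^R(\theta)\le1-\alpha/2,\quad |\theta-\widehat\beta_1|\le\widehat\sigma\log n\}.
$$

The second restriction only limits the range that is searched.

We first describe the error of the existing samplers. Multiplying $u$ by $\Omega_0^{-1/2}$ changes none of the procedures, so we may take $\Omega_0=I$. Then $\lambda$ is a unit vector. Let $Z\sim N(0,I_q)$ and, given $Z$, let $t\sim N(-\Gamma G^TZ,\Gamma)$. Define

$$
\psi(x)=-E\left[\operatorname{cov}\{1(t_1\le0),\,(Z+Gt)^T\Lambda(t)Z\mid Z\}\ \Big|\ \lambda^TZ=x\right].\tag{3.2}
$$

Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 1.** *Assume (C1)–(C4), and let $T$ be $T^B$ or $T^S$. For every $\delta>0$, uniformly for $\alpha$ in compact subsets of $(0,1)$,*

$$
P\{\alpha/2\le T(\beta_{01})\le1-\alpha/2\}=1-\alpha+\frac{\psi(-z_\alpha)-\psi(z_\alpha)}{\sqrt n}+O(n^{-1+\delta}).
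$$

Lagging the weighting matrix therefore has no effect on two-sided coverage at order $n^{-1/2}$. Our main result is that lagging the implied probabilities removes the term of this order.

**Theorem 2.** *Assume (C1)–(C4). For every $\delta>0$, uniformly for $\alpha$ in compact subsets of $(0,1)$,*

$$
P(\beta_{01}\in\mathcal C_n)=1-\alpha+O(n^{-1+\delta}).
$$

*Moreover, with probability $1-O(n^{-k})$ for every $k$, the set $\mathcal C_n$ lies between the two intervals with center $\beta_{01}-\sigma\lambda^TU_n(\beta_0)$ and half-lengths $z_\alpha\sigma n^{-1/2}\pm n^{-3/4+\delta}$.*

The second statement shows that no first-order efficiency is lost. The proofs of both theorems are in the Appendix.

Few Monte Carlo draws are needed to retain this accuracy. Repeat steps 1–3 independently $K\ge\log^2n$ times, with $j=\alpha(K+1)/2$ an integer. Accept $\theta$ if at least $j$ draws of $\beta_1$ fall on each side of it. Let $\beta_{01}$ be tested, write $T=T^R(\beta_{01})$, and let $A$ be an independent $\operatorname{Beta}(j,K+1-j)$ variable. The acceptance probability is $1-P(A>T)-P(A>1-T)$. Up to $O(e^{-cK})$, this is the coverage at the random level $2A$, and $E(2A)=\alpha$. By the uniformity in Theorem 2, the error remains $O(n^{-1+\delta})$. This argument is due to Hall (1986).

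## 4. EXAMPLES

### 4.1 THRESHOLD MOMENTS

Let $X=(y_1,\dots,y_J,w)$, and consider

$$
u(X,\beta)=a_0(w)+\sum_{j=1}^Ja_j(w)\,1\{y_j\le x_j(w)^T\beta\}.\tag{4.1}
$$

Instrumental variable quantile regression has this form with $u=z\{\tau-1(y\le x^T\beta)\}$. So does the frequency simulator for binary choice,

$$
u=z\Big\{y-J^{-1}\sum_{j=1}^J1(\nu_j\le x^T\beta)\Big\},
$$

where the $\nu_j$ are simulated errors. In both cases there may be more instruments than regressors.

**Proposition 1.** *Suppose that (4.1) and (C1) hold, and that the $a_j$ and $x_j$ are bounded. Given $w$, let the $y_j$ be independent with densities bounded by $C$. Suppose that, within distance $c$ of $x_j^T\beta_0$, the $j$th density has a derivative that is bounded by $C$ and Lipschitz with constant $C$. If the Jacobian of $\mu$ at $\beta_0$ has rank $d$, then (C2)–(C4) hold for every coefficient.*

### 4.2 A MEDIAN WITH AN AUXILIARY MOMENT

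The simplest overidentified model already separates the three methods. Let $y$ be uniform on $(-1/2,1/2)$, let $\varepsilon$ be an independent random sign, and take

$$
u(X,\beta)=(1,\varepsilon)^T\{2\cdot1(y\le\beta)-1\},\qquad\Theta=[-1/4,1/4].\tag{4.2}
$$

These moments state that two groups have the same median. Here $\beta_0=0$ and $\sigma=1/2$, and Proposition 1 applies. The objective function $Q_n$ is a step function. Let $\beta^*$ be any point of the leftmost step on which it is minimized.

**Theorem 3.** *In model (4.2), fix $\alpha\in(0,1)$ and $\delta>0$.*

*(a) There is $c>0$ such that, for all large $n$, the interval $\beta^*\pm z_\alpha\sigma n^{-1/2}$ has coverage at most $1-\alpha-cn^{-1/3}$.*

*(b) The equal-tailed intervals from $T^B$ and $T^S$ have coverage $1-\alpha+2(1-\alpha)\phi(z_\alpha)n^{-1/2}+O(n^{-1+\delta})$.*

*(c) The set $\mathcal C_n$ has coverage $1-\alpha+O(n^{-1+\delta})$.*

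The loss in part (a) is not caused by variance estimation, since the true $\sigma$ is used. The overidentifying moment does not vanish in the sample, and its product with the rough noise displaces the minimizer by an amount of order $n^{-2/3}$. A sampler averages over that noise.

## 5. DISCUSSION

With discontinuous moments, sampling can improve the order of accuracy of GMM inference as well as ease its computation. Under (C1)–(C4), one reweighted draw at the end of a conditional run gives two-sided coverage error $O(n^{-1+\delta})$, without estimating a density or a Jacobian.

The results have limits. They concern two-sided coverage, and we claim no refinement for the separate tails. They assume fixed dimensions, bounded moments, and strong identification. They apply to exact block draws and not to the coordinatewise version of (2.1). The lower bound for minimization is proved for one model. We do not claim that the rate in Theorem 2 is optimal, and we have not studied small samples by simulation.

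## APPENDIX: PROOFS

### A.1 NOTATION AND UNIFORM BOUNDS

In Sections A.1–A.6, take $\beta_0=0$ and $\Omega_0=I$. Put

$$
\eta=n^{-1/2},\qquad\rho=\log^2n,\qquad D=\{t\in\mathbb R^d:|t|\le\rho\}.
$$

We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le C(\log n)^Cb$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event is *overwhelming* if its complement has negligible probability.

Split the contribution of one observation into a regular part $v$ and a rough part $r=(r_1,r_2)$. Writing $u(\beta)=u(X,\beta)$, for $s,t\in D$ define

$$
\begin{aligned}
v(X)&=\big(u(0),\ u(0)u^T(0)-I\big),\\
r_1(X)(t)&=u(\eta t)-u(0)-\mu(\eta t),\\
r_2(X)(t,s)&=u(\eta t)u^T(\eta s)-u(0)u^T(0)-\{\Omega(\eta t,\eta s)-I\}.
\end{aligned}
$$

Regard $m=(v,r)$ as a bounded Borel function, with the supremum norm. It is centered, $\|m\|\le C$, and $E\|r\|\lesssim\eta$ by (C2). Set

$$
M=\eta\sum_{i=1}^nm(X_i)=(V,R),\qquad V=(Z,Y),\qquad R=(B,B_2).
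$$

**Lemma 1.** *With overwhelming probability, $\sup_\Theta|U_n-\mu|\le\tfrac12\eta\log n$, and the eigenvalues of $n\Sigma_n(\gamma)$ lie in $[c,C]$ for all $\gamma\in\Theta$. For any given set $\mathcal I$ of $N\le n$ indices, with overwhelming probability,*

$$
\Big\|\sum_{i\in\mathcal I}m(X_i)\Big\|\lesssim\sqrt N,\qquad
\eta\Big|\sum_{i\in\mathcal I}u_i(0)\Big|\le\log n,\qquad
\eta\Big\|\sum_{i\in\mathcal I}r(X_i)\Big\|\lesssim\eta^{1/2}.
$$

*Proof.* Cover $\Theta$ by polynomially many balls of radius $n^{-2}$. By (C2), the oscillation of $u_i$ on a ball is bounded and has mean $O(n^{-2})$. Bernstein's inequality shows that these oscillations sum to at most $\log^2n$, for all balls at once, with overwhelming probability. The same argument applies to $u_i(\beta)u_i^T(\gamma)$ on pairs of balls.

It remains to bound the sums at the centers. Hoeffding's inequality and a union bound give every claim except the last. The last follows from Bernstein's inequality, because each value of $r$ has variance $\tilde O(\eta)$. ∎

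### A.2 REDUCTION TO A SMOOTH FUNCTIONAL

For a bounded function $h:D\to\mathbb R^q$, let $\Pi_h$ and $\Pi_h^0$ be the probability measures on $D$ and on $D\cap\{t_1=0\}$ with densities proportional to $\exp(-|h|^2/2)$. Write $\operatorname{cov}_h$ for covariance under $t\sim\Pi_h$. Put $F(h)=\Pi_h(t_1\le0)$. Its derivative is

$$
F'(h)[k]=-\operatorname{cov}_h\{1(t_1\le0),h^T(t)k(t)\}.\tag{A.1}
$$

Given $M=(Z,Y,B,B_2)$, define

$$
\begin{aligned}
h(t)&=Z+Gt+B(t),\\
A(t,s)&=L(s)+\Lambda(t-s)+Y+B_2(t,s),\\
\ell_1(t,s)&=-h^T(t)H(t)+\tfrac12h^T(t)A(s,s)h(t),\\
\ell_2(t,s)&=h^T(t)\{A(t,s)-A(s,s)\}h(s),
\end{aligned}
$$

and

$$
\begin{aligned}
J^B&=\operatorname{cov}_h\{1(t_1\le0),\ell_1(t,t)\},\\
J^S&=\int\operatorname{cov}_h\{1(t_1\le0),\ell_1(t,s)\}\,\Pi_h(ds),\\
J^R&=\int\operatorname{cov}_h\{1(t_1\le0),\ell_1(t,s)+\ell_2(t,s)\}\,\Pi_h^0(ds).
\end{aligned}
$$

For each of the three samplers, let $\widehat T(M)=F(h)+\eta J$ with the corresponding $J$.

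The derivatives of an average under a normalized exponential density, taken with respect to the exponent, are joint cumulants. They are therefore bounded in terms of supremum norms, whatever the exponent. All exponents and integrands above are polynomials in $M$. Hence $F$ and $J$ are infinitely differentiable in $M$, and for each $k$,

$$
\|\partial^kF\|+\|\partial^kJ\|\lesssim(1+\|M\|)^{C_k}.\tag{A.2}
$$

Each derivative is an integral of products of point evaluations against a signed measure whose total variation obeys the same bound. Expectations may thus be taken inside these multilinear forms, by Fubini's theorem.

**Lemma 2.** *For each of the three samplers, with overwhelming probability,*

$$
T(0)=\widehat T(M)+\tilde O(\eta^2),\tag{A.3}
$$

*and, uniformly for $|\theta|\le C\eta\log n$,*

$$
T(\theta)=\Phi\{\lambda^TZ+\theta/(\eta\sigma)\}+\tilde O(\eta^{1/2}).\tag{A.4}
$$

*Also, $\widehat\beta_1/\eta=-\sigma\lambda^TZ+\tilde O(\eta^{1/2})$ and $\widehat\sigma/\eta=\sigma+\tilde O(\eta^{1/2})$.*

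*Proof.* Work on the events of Lemma 1, in the coordinates $\beta=\eta t$ and $\gamma=\eta s$. Put $S(t)=U_n(\eta t)/\eta$. Conditions (C1)–(C3) give $c|\beta|\le|\mu(\beta)|\le C|\beta|$ on $\Theta$. Hence

$$
c|t|-\log n\le|S(t)|\le C|t|+\log n.
$$

Whatever the previous draw, the exponent in (2.1) is at least $-C\log^2n$ on a unit ball. It is at most $-c|t|^2$ when $|t|\ge C'\log n$. For large $C'$, each draw therefore lies in $\{|t|\le C'\log n\}$ except with negligible probability.

The same argument applies to the Bayesian GMM and to the slices with $|\theta|\le C\eta\log n$. It also applies to step 3, because $|\widetilde U_n-U_n|\le C|U_n(\gamma)|\le C\eta\log n$ by (3.1). We may thus restrict all draws to $D$.

Uniformly for $s,t\in D$, condition (C3) gives

$$
S(t)=h(t)+\eta H(t)+\tilde O(\eta^2),\qquad
n\Sigma_n(\eta t,\eta s)=I+\eta A(t,s)+\tilde O(\eta^2).
$$

The exponent in (2.1) is consequently

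$$
-\tfrac12|h(t)|^2+\eta\ell_1(t,s)+\tilde O(\eta^2).
$$

The Bayesian GMM has the same exponent with $s=t$. By (3.1), the exponent in step 3 has the additional term $\eta\ell_2(t,s)$.

Given $s$, the probability of $\{t_1\le0\}$ is therefore $F(h)$, plus $\eta$ times the relevant covariance, plus $\tilde O(\eta^2)$. The draw $s$ is at least the second in its chain, so its own exponent is $-|h(s)|^2/2+\tilde O(\eta)$. Its law is within $\tilde O(\eta)$ in total variation of $\Pi_h$, or of $\Pi_h^0$ for the reweighted sampler. This proves (A.3).

Finally, the exponent of the last draw equals $-|Z+Gt|^2/2+\tilde O(\eta^{1/2})$ on $D$ in every case. The leading term defines the law $N(-\Gamma G^TZ,\Gamma)$, whose mass outside $D$ is negligible. The remaining claims follow. ∎

### A.3 AN EXACT COVERAGE IDENTITY

Let $F_\infty$ be the functional $F$ with $D$ replaced by $\mathbb R^d$.

**Lemma 3.** *Let $a:\mathbb R^d\to\mathbb R^q$ be a continuous random field with $a(0)=0$. Suppose that $a(s+\cdot)-a(s)$ has the same law as $a$ for every $s$. Let $Z^*\sim N(0,I_q)$ be independent of $a$, and put $h=Z^*+a$. If $\int\exp(-|h|^2/2)\,dt<\infty$ almost surely, then $F_\infty(h)$ is uniform on $(0,1)$.*

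*Proof.* Let $\phi_q$ be the density of $Z^*$. Put $\mathcal N(h)=\int\phi_q(h(t))\,dt$ and $h_s=h(s+\cdot)$. In this proof, $\Pi_h$ is taken on $\mathbb R^d$. For bounded measurable $g\ge0$,

$$
E\int g(h_s)\,\Pi_h(ds)=\int ds\;E\int\frac{\phi_q(z)\,\phi_q(z+a(s))}{\mathcal N(z+a)}\,g\{(z+a)_s\}\,dz.
$$

For fixed $s$, substitute $z'=z+a(s)$ and $a'=a(s+\cdot)-a(s)$, and put $h'=z'+a'$. Then $(z+a)_s=h'$, $z=h'(-s)$, and $\mathcal N(z+a)=\mathcal N(h')$. Since $a'$ has the law of $a$, the expression equals

$$
E\int\phi_q(z)\,g(z+a)\,\frac{\int\phi_q(z+a(-s))\,ds}{\mathcal N(z+a)}\,dz=Eg(h).
$$

Now take $g=f\circ F_\infty$. We have $F_\infty(h_s)=\Pi_h(t_1\le s_1)$, which is uniform when $s\sim\Pi_h$. Hence $Ef\{F_\infty(h)\}=\int_0^1f$. ∎

### A.4 SMOOTH TEST FUNCTIONS

**Lemma 4.** *Let $f$ be smooth on $\mathbb R$, with $f(x)=f(1-x)$ and $\|f\|=\max_{j\le8}\sup|f^{(j)}|<\infty$. Put*

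$$
I(f)=\int_0^1f'(x)\,\psi\{\Phi^{-1}(x)\}\,dx.
$$

*For the Bayesian and stochastic GMM samplers,*

$$
Ef(\widehat T)=\int_0^1f+\eta I(f)+\tilde O(\eta^2\|f\|).
$$

*For the reweighted sampler, the same formula holds without the term $\eta I(f)$.*

*Proof.* We may assume $\|f\|=1$. Put $\Psi_0=f(F)$ and $\Psi_1=f'(F)J$, regarded as functions of $(V,R)$. Their derivatives through order seven satisfy bounds of the form (A.2), and

$$
Ef(\widehat T)=E\Psi_0+\eta E\Psi_1+\tilde O(\eta^2).
$$

Let $V^*=(Z^*,Y^*)$ be centered normal with the covariance of $v(X)$, independent of everything else.

*Step 1: Expansion in the rough part.* We claim that, for $\Psi=\Psi_0$ and $\Psi=\Psi_1$,

$$
\begin{aligned}
E\Psi(V,R)={}&E\Psi(V,0)+E\,\partial_v\partial_r\Psi(V^*,0)[v(X),r(X)]\\
&+\tfrac12E\,\partial_r^2\Psi(V^*,0)[r(X),r(X)]+\tilde O(\eta^2).
\end{aligned}\tag{A.5}
$$

Expand $\Psi(V,R)$ in $R$ through third order. By Lemma 1 and the deterministic bound $\|M\|\le C\sqrt n$, the remainder has expectation $\tilde O(\eta^2)$.

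Substitute $R=\eta\sum_ir(X_i)$. Consider a term whose distinct indices have multiplicities $k_1,\dots,k_l$. If index $i$ has multiplicity one, the term obtained by deleting $\eta v(X_i)$ from $V$ has mean zero, because $r(X_i)$ is centered. Subtracting such terms for all indices of multiplicity one produces a mixed difference in $V$, and gains a factor $\eta$ for each of them. The expectation of the term is therefore

$$
\lesssim\prod_{j=1}^l\big\{\eta^{\max(k_j,2)}E\|r\|\big\}.
$$

There are $O(n^l)$ terms of this type. After summation, each distinct index contributes a factor $\tilde O(\eta)$ if $k_j\le2$, and $\tilde O(\eta^2)$ if $k_j=3$. Only terms with $l=1$ and $k_1\le2$ can exceed $\tilde O(\eta^2)$.

In these terms, expand about $V-\eta v(X_i)$, and then replace this sum by $V^*$. Lindeberg's replacement argument gives an error $O(\eta)$ for a function whose derivatives through order three grow polynomially. Here the errors carry the additional factor $E\|r\|\lesssim\eta$. This proves (A.5).

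The two middle terms on the right of (A.5) are $\tilde O(\eta)$. In particular,

$$
E\Psi_1(V,R)=E\Psi_1(V^*,0)+\tilde O(\eta).\tag{A.6}
$$

*Step 2: The regular part of $\Psi_0$.* The ball $D$ is symmetric, so $F(-z+G\cdot)=1-F(z+G\cdot)$. Thus $\Psi_0(\cdot,0)$ is an even function of $z$. Its third derivative is odd and has mean zero at $Z^*$.

Apply Lindeberg's argument with a fourth-order remainder. At each hybrid sum, the mean of the third derivative is $\tilde O(\eta)$, by the first-order version of the same argument. Each of the $n$ replacements thus costs $\tilde O(\eta^4)$, and

$$
E\Psi_0(V,0)=E\Psi_0(V^*,0)+\tilde O(\eta^2).\tag{A.7}
$$

*Step 3: The variance of the rough part cancels.* By (C3), uniformly on $D$,

$$
E\{r_1(t)r_1^T(s)\}=\eta\{\Lambda(t-s)-\Lambda(t)-\Lambda(-s)\}+\tilde O(\eta^2).
$$

The kernel in braces on the right is a limit of covariance kernels. Let $W$ be a centered Gaussian field on $\mathbb R^d$ with this covariance, independent of $V^*$. The formula shows that $W(0)=0$, that $W$ has stationary increments, and that $E|W(t)-W(s)|^2\le C|t-s|$.

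Dudley's entropy bound gives a continuous version with $E\sup_{|t|\le b}|W(t)|\le C\sqrt b$. Summing over dyadic shells shows that $\sup_t|W(t)|/(1+|t|)$ has finite mean. By the Borell–TIS inequality, it has Gaussian tails (see Adler and Taylor 2007, chaps. 1–2, for both inequalities).

Apply Lemma 3 to $h^*(t)=Z^*+Gt+\eta^{1/2}W(t)$. The sublinear growth of $W$ gives the required integrability. With overwhelming probability, $|h^*(t)|\ge c|t|-2\log n$ for all $t$, and $|h^*(t)|\le C\log n$ on the unit ball. On that event, $F_\infty(h^*)-F(h^*)$ is negligible.

Now expand $f\{F(h^*)\}$ in $\eta^{1/2}W$ through third order. The odd terms have mean zero. The mean of the quadratic term depends on $W$ only through its covariance. We obtain

$$
\int_0^1f=E\Psi_0(V^*,0)+\tfrac12E\,\partial_r^2\Psi_0(V^*,0)[r(X),r(X)]+\tilde O(\eta^2).\tag{A.8}
$$

*Step 4: The correlation term.* By (C3), $E\{r_1(t)u^T(X,0)\}=\eta\Lambda(t)+\tilde O(\eta^2)$. Define

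$$
\kappa_f(z)=f'\{\Phi(\lambda^Tz)\}\,F_\infty'(z+G\cdot)[\Lambda(\cdot)z].
$$

Note that $F_\infty(z+G\cdot)=\Phi(\lambda^Tz)$. Replacing $D$ by $\mathbb R^d$ in an expectation over $Z^*$ has negligible effect. Gaussian integration by parts therefore gives

$$
E\,\partial_v\partial_r\Psi_0(V^*,0)[v(X),r(X)]=\eta E\kappa_f(Z^*)+\tilde O(\eta^2).
$$

By (A.1) and (3.2), $E\kappa_f(Z^*)=I(f)$. Together with (A.5), (A.7), and (A.8), this yields

$$
E\Psi_0(V,R)=\int_0^1f+\eta I(f)+\tilde O(\eta^2).
$$

*Step 5: The term $\Psi_1$.* At $R=0$ we have $h(t)=z+Gt$ and $A(s,s)=L(s)+y$. Change the signs of $z,y,t$, and $s$. Then $\ell_1$ changes sign, and $1(t_1\le0)$ becomes its complement almost everywhere. The part of $J$ that comes from $\ell_1$ is therefore even in $(z,y)$. The factor $f'(F)$ is odd. This part contributes zero to (A.6), which proves the lemma for the first two samplers.

For the reweighted sampler there remains

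$$
\ell_2(t,s)=(z+Gt)^T\Lambda(t-s)(z+Gs),\qquad s_1=0.
$$

Replace $D$ by $\mathbb R^d$, put $z'=z+Gs$, and translate $t$ by $s$. The event $\{t_1\le0\}$ is unchanged, and $\lambda^Tz'=\lambda^Tz$. By (A.1), the contribution to $\Psi_1$ at a given $s$ is $-\kappa_f(z')$.

Let $P_2$ be the orthogonal projection onto the span of the last $d-1$ columns of $G$. Given $Z^*$, the vector $Gs$ has law $N(-P_2Z^*,P_2)$ under $\Pi_h^0$. Hence $Z^*+Gs\sim N(0,I_q)$ unconditionally. The contribution to (A.6) is thus $-I(f)$, up to a negligible error, and it cancels the term found in Step 4. ∎

### A.5 HIGH FREQUENCIES

**Lemma 5.** *Let $\chi$ be smooth with compact support in $(0,1)$, and let $0<\epsilon\le1/10$. Then $E\{\chi(\widehat T)e^{i\xi\widehat T}\}$ is negligible, uniformly for $n^\epsilon\le\xi\le n^{1-\epsilon}$.*

*Proof.* We condition on all but $N$ observations, and write

$$
M=M'+M'',\qquad M''=\eta\sum_{j=1}^Nm(\widetilde X_j).
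$$

Under the conditioning, $M'$ is fixed and the $\widetilde X_j$ are independent with a common law $\nu$. There are two cases.

*Case I:* $\xi\le n^{1/2-\epsilon}$. Take $N=\lceil n^{1+\epsilon/2}/\xi^2\rceil$ and use the first $N$ observations, so that $\nu$ is the law of $X$. By Lemma 1, with overwhelming probability, $\|M''\|\le\omega$, where $\omega=n^{\epsilon/3}/\xi$.

*Case II:* $\xi>n^{1/2-\epsilon}$. Under $\nu$, let $w$ be conditioned to lie in the set in (C4), and let $e$ be independent and uniform on $[-\eta\rho^2,\eta\rho^2]$. For large $n$, the law of $X$ is a mixture in which $\nu$ has weight at least $\eta$. Take

$$
N=\lceil n^{\epsilon/4}\max(1,n/\xi^2)\rceil\le2n^{9\epsilon/4}.
$$

With overwhelming probability, at least $N$ observations come from the component $\nu$. Condition on the component labels and on all observations except the first $N$ of these. Then $\|M''\|\le\omega$, where $\omega=C\eta N=o(\eta^{1/2})$.

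In both cases, $\xi\omega^2\le n^{-\epsilon/3}$ for large $n$. By Lemma 1, we may also assume that

$$
\|M'\|\lesssim1,\qquad|Z'|\le2\log n,\qquad\|B'\|\lesssim\eta^{1/2}.
$$

Let $\mathcal L$ be the derivative of $\widehat T$ at $M'$, and define

$$
\Upsilon(m)=\chi\{\widehat T(M'+m)\}\exp\big[i\xi\{\widehat T(M'+m)-\widehat T(M')-\mathcal L(m)\}\big].
$$

On $\|m\|\le\omega$, the first derivative of the phase is $\lesssim\xi\omega\le\xi^{1/2}$. Its higher derivatives are $\lesssim\xi$. The $k$th derivative of $\Upsilon$ is therefore $\lesssim\xi^{k/2}$.

Replace $\Upsilon(M'')$ by its Taylor polynomial of degree $k-1$ at zero. On $\|M''\|\le\omega$, the error is $\lesssim(\xi\omega^2)^{k/2}\le n^{-k\epsilon/6}$. The complementary event contributes a negligible amount, since the polynomial is bounded by a power of $n$.

The polynomial vanishes unless $\widehat T(M')$ lies in the support of $\chi$, so we assume that it does. The polynomial is a sum of polynomially many terms. Each is bounded by a power of $n$ and depends on fewer than $k$ of the $\widetilde X_j$. After multiplication by $e^{i\xi\mathcal L(M'')}$, its expectation is thus at most $n^{C_k}|\varphi|^{N-k}$ in modulus, where

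$$
\varphi=E_\nu\exp[i\zeta\mathcal L\{m(X)\}],\qquad\zeta=\xi\eta.
$$

Since $k$ is arbitrary, and $N\min(1,\zeta^2)\ge n^{\epsilon/4}$ in both cases, it suffices to prove that

$$
|\varphi|\le1-(\log n)^{-C}\min(1,\zeta^2).\tag{A.9}
$$

Put $h'=Z'+G\cdot+B'$. By (A.2), $\widehat T(M')=\Phi(\lambda^TZ')+\tilde O(\eta^{1/2})$. The support restriction then gives $\phi(\lambda^TZ')\ge c$. Also by (A.2), for every bounded constant vector $a$,

$$
\begin{aligned}
\mathcal L\{m(X)\}&=F'(h')[u(X,\eta\,\cdot)]+\tilde O(\eta),\\
F'(h')[a]&=\phi(\lambda^TZ')\,\lambda^Ta+\tilde O(\eta^{1/2}).
\end{aligned}\tag{A.10}
$$

In Case I, $E\|r\|^2\lesssim\eta$. Hence $\mathcal L\{m(X)\}$ differs from $\phi(\lambda^TZ')\lambda^Tu(X,0)$ by $\tilde O(\eta^{1/2})$ in $L^2$. Its variance is at least $c$, and its absolute value is $\lesssim1$. As $\zeta\le n^{-\epsilon}$, a Taylor expansion gives $|\varphi|\le1-c\zeta^2$.

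In Case II, fix $w$ and put $b=e/\eta$, which is uniform on $[-\rho^2,\rho^2]$. By (C4) and (A.10),

$$
\mathcal L\{m(X)\}=F'(h')[a_0(w)]+g(b)+\tilde O(\eta),\qquad
g(b)=F'(h')\big[a(w)1\{b\le x(w)^T\cdot\}\big].
$$

At the right endpoint, $g(\rho^2)=0$. At the left endpoint, $|g(-\rho^2)|=|F'(h')[a(w)]|\ge c$.

The density of $\Pi_{h'}$ is at most a constant times that of $N(-\Gamma G^TZ',\Gamma)$. Since $|x(w)|\ge c$, formula (A.1) shows that $g$ is Lipschitz with a constant $l\lesssim1$. Its range contains an interval of length $c$. Every Borel subset $\mathcal A$ of that interval satisfies

$$
\operatorname{Leb}\{g^{-1}(\mathcal A)\}\ge\operatorname{Leb}(\mathcal A)/l.
$$

The law of $g(b)$ therefore has a uniform component on that interval, of mass at least $(\log n)^{-C}$. This gives the bound (A.9) for $g(b)$, uniformly in $w$.

The remainder $\tilde O(\eta)$ changes $\varphi$ by $\tilde O(\zeta\eta)$. Because $n^{-\epsilon}\le\zeta\le n^{1/2-\epsilon}$, this is at most $n^{-\epsilon/2}\min(1,\zeta^2)$. Hence (A.9) holds in this case too. ∎

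### A.6 PROOFS OF THEOREMS 1 AND 2

The covariance in (3.2) is formed from Gaussian integrals whose mean is linear in $Z$. Hence $\psi$ is smooth. Define

$$
p_n(x)=1-\eta\,\frac{d}{dx}\psi\{\Phi^{-1}(x)\}
$$

for the Bayesian and stochastic samplers, and $p_n=1$ for the reweighted sampler. For $f$ with compact support in $(0,1)$, integration by parts turns Lemma 4 into

$$
Ef(\widehat T)=\int_0^1fp_n+\tilde O(\eta^2\|f\|).\tag{A.11}
$$

Fix $0<\epsilon\le1/10$ and put $\Delta=n^{-1+2\epsilon}$. Let $g_a$ be the indicator of $[a,1-a]$ convolved with a smooth even probability density supported on $[-\Delta,\Delta]$, obtained by rescaling a fixed one. Here $a$ ranges over a compact subset of $(0,1/2)$. Choose a fixed cutoff $\chi$, symmetric about $1/2$, that equals one on the supports of all the $g_a$. Fourier inversion gives

$$
g_a(x)=\int\check g_a(\xi)\,\chi(x)\cos\{\xi(x-1/2)\}\,d\xi,
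$$

where $|\check g_a(\xi)|\le C_k(1+|\xi|)^{-1}(1+\Delta|\xi|)^{-k}$ for every $k$.

For $|\xi|\le n^\epsilon$, apply (A.11) to $\chi(x)\cos\{\xi(x-1/2)\}$, whose norm is $O(n^{8\epsilon})$. For $n^\epsilon<|\xi|\le n^{1-\epsilon}$, apply Lemma 5 and the rapid decay of the Fourier transform of $\chi p_n$. The integral of $|\check g_a|$ over the remaining frequencies is negligible. Thus

$$
Eg_a(\widehat T)=\int_0^1g_ap_n+O(n^{-1+9\epsilon}).
$$

By (A.3), with overwhelming probability,

$$
g_{\alpha/2+2\Delta}(\widehat T)\le1\{\alpha/2\le T(0)\le1-\alpha/2\}\le g_{\alpha/2-2\Delta}(\widehat T).
$$

Since $p_n$ is bounded on the support of $\chi$,

$$
P\{\alpha/2\le T(0)\le1-\alpha/2\}=\int_{\alpha/2}^{1-\alpha/2}p_n+O(n^{-1+9\epsilon}).
$$

All bounds are uniform in $\alpha$ on compact sets, and $\epsilon$ is arbitrary. This proves Theorem 1.

By Lemmas 1 and 2, with overwhelming probability the search range in $\mathcal C_n$ contains zero and lies within $C\eta\log n$ of it. The last display therefore gives the coverage in Theorem 2. The statement about the two intervals follows from (A.4) and the expansions of $\widehat\beta_1$ and $\widehat\sigma$. ∎

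### A.7 PROOF OF PROPOSITION 1

The bounded densities give (C2). Let $F_j(\beta)=P(y_j\le x_j^T\beta\mid w)$, and let $f_j$ be the conditional density at $x_j^T\beta_0$. Put $\bar u(\beta)=a_0+\sum_ja_jF_j(\beta)$. Taylor expansion of $\mu=E\bar u$ gives the first part of (C3), with $G=\sum_jE(f_ja_jx_j^T)$.

By conditional independence,

$$
\Omega(\beta,\gamma)=E\{\bar u(\beta)\bar u^T(\gamma)\}+\sum_jE\big(a_ja_j^T[\min\{F_j(\beta),F_j(\gamma)\}-F_j(\beta)F_j(\gamma)]\big).
$$

Up to a quadratic remainder, the minimum equals $F_j(\gamma)+f_j\min\{x_j^T(\beta-\gamma),0\}$. Every other term has a linear expansion with a quadratic remainder. Any linear function of $(t,s)$ is a linear function of $s$ plus one of $t-s$. This proves the second part of (C3).

Finally, $\lambda^TG=\sigma^{-1}(1,0,\dots,0)\ne0$. For some $j$ and $c$, the quantities $f_j$, $|x_j|$, and $|\lambda^Ta_j|$ therefore all exceed $c$ with positive probability. Take $e=y_j-x_j^T\beta_0$. Adjoin the other $y_k$ to $w$, and restrict them to lie at a small fixed distance or more from their thresholds. This event has positive probability, and on it the other indicators are constant near $\beta_0$. Condition (C4) follows after decreasing $c$. ∎

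### A.8 PROOF OF THEOREM 3

Part (c) is Theorem 2.

For part (b), we have $\mu(\beta)=(2\beta,0)^T$ and $\Omega(\beta,\gamma)=(1-2|\beta-\gamma|)I$. Thus $\Lambda(t)=-2|t|I$. In (3.2), the variable $w=Z_1+2t$ is standard normal given $Z$, and

$$
\psi(x)=\operatorname{cov}\{1(w\le x),\ |w-x|(xw+1)\}.
$$

Write $\bar\Phi=1-\Phi$. Gaussian integration by parts gives

$$
\begin{aligned}
\operatorname{cov}\{1(w\le x),w|w-x|\}&=-2\Phi(x)\bar\Phi(x),\\
\operatorname{cov}\{1(w\le x),|w-x|\}&=2x\Phi(x)\bar\Phi(x)-\phi(x)\{2\Phi(x)-1\}.
\end{aligned}
$$

Hence $\psi(x)=-\phi(x)\{2\Phi(x)-1\}$, and Theorem 1 gives part (b).

For part (a), order the observations by $y$. The signs $\varepsilon_{(i)}$ are independent of each other and of the order statistics $y_{(i)}$. On the step $[y_{(k)},y_{(k+1)})$,

$$
nU_n=(2k-n,D_k)^T,\qquad D_k=\sum_{i\le k}\varepsilon_{(i)}-\sum_{i>k}\varepsilon_{(i)}.
$$

The matrix $n^{-1}\sum_iu_iu_i^T$ has unit diagonal and off-diagonal entry $\bar\varepsilon=n^{-1}\sum_i\varepsilon_i$, whatever the value of $\beta$. By the Sherman–Morrison formula, $Q_n$ is an increasing function of

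$$
\varrho_k=(1-\bar\varepsilon^2)(2k-n)^2+\{D_k-\bar\varepsilon(2k-n)\}^2.
$$

Let $\widehat k$ be the smallest minimizer of $\varrho_k$ over $0\le k\le n$. It is independent of the order statistics. Put $k_0=\lfloor n/2\rfloor$. With overwhelming probability, $\varrho_{k_0}\le Cn\log^2n$, so that $|2\widehat k-n|\le C\sqrt n\log n$. The step indexed by $\widehat k$ then lies inside $\Theta$ and contains $\beta^*$.

Put $a=z_\alpha/(2\sqrt n)$ and $\Delta_k=(2k-n)/\sqrt n$. A point of the $k$th step can lie in $[-a,a]$ only if $y_{(k)}\le a$ and $y_{(k+1)}\ge-a$. By the Berry–Esseen theorem for binomial counts, uniformly in $k$, this event has probability

$$
\Phi(z_\alpha-\Delta_k)-\Phi(-z_\alpha-\Delta_k)+O(n^{-1/2})\le1-\alpha-c\min(1,\Delta_k^2)+O(n^{-1/2}).
$$

By independence, the coverage is at most

$$
1-\alpha-cE\min(1,\Delta_{\widehat k}^2)+O(n^{-1/2}).\tag{A.12}
$$

The process $S_j=(D_{k_0+j}-D_{k_0})/2$ is a two-sided simple random walk. Uniformly for $|j|\le n^{1/3}+1$,

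$$
\varrho_{k_0+j}-\varrho_{k_0}=4D_{k_0}S_j+4j^2+O_p(n^{1/3}).
$$

The signs that enter these $S_j$ contribute $o_p(\sqrt n)$ to $D_{k_0}$. By Donsker's theorem, on $[-1,1]$,

$$
n^{-2/3}\big(\varrho_{k_0+\lfloor sn^{1/3}\rfloor}-\varrho_{k_0}\big)\ \Rightarrow\ 4\{Z_0\mathbb W(s)+s^2\},
$$

where $Z_0$ is standard normal and $\mathbb W$ is an independent two-sided Brownian motion. With positive probability, the limit at $s=1$ is strictly below its minimum over $[-1/2,1/2]$. The portmanteau theorem gives

$$
\liminf_{n\to\infty}P\big(|\widehat k-k_0|\ge n^{1/3}/3\big)>0.
$$

Hence $E\min(1,\Delta_{\widehat k}^2)\ge cn^{-1/3}$ for large $n$, and (A.12) proves part (a). ∎
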